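\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,bm}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\ii}{\mathrm{i}}

\title{Short proofs of the Gaussian product inequality\\ in and beyond the completely positive case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

{\small
\noindent
\textbf{Abstract:}
Genest and Ouimet proved the Gaussian product inequality (GPI) with even exponents for random vectors whose components are, up to sign, nonnegative linear combinations of independent standard Gaussian variables. Their result is derived here in a few lines from linearity, independence, and Jensen's inequality in one variable. No formula for Gaussian moments is used, and the proof applies to any independent symmetric variables with finite moments. A separate argument, based on rotation invariance and the mean value property, gives a short proof of the recent theorem of Ouimet and Greaves that the GPI holds for all centered Gaussian vectors and all positive exponents.}

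\section{Introduction}\label{sec:1}

Let $\bm X = (X_1, \ldots, X_d)$ be a centered Gaussian random vector. The Gaussian product inequality (GPI) with even exponents asserts that, for all $n_1, \ldots, n_d \in \mathbb N_0 = \{0, 1, \ldots\}$,
\begin{equation}\label{eq:1}
\E\left(\prod_{i=1}^d X_i^{2n_i}\right) \geq \prod_{i=1}^d \E\big(X_i^{2n_i}\big).
\end{equation}
Frenkel~\cite{F} conjectured it for equal exponents, in connection with the real polarization problem, and proved it when $n_1 = \cdots = n_d = 1$. Li and Wei~\cite{LW} proposed the extension to positive real powers of $|X_1|, \ldots, |X_d|$.

Genest and Ouimet~\cite[Proposition~2]{GO} established \eqref{eq:1} when the covariance matrix is, up to changes of sign of the components, of the completely positive form $CC^\top$, where $C$ is a square matrix with nonnegative entries. Russell and Sun~\cite{RS} and Edelmann, Richards and Royen~\cite{ERR} then treated all nonnegative covariances. In 2026, Ouimet and Greaves~\cite{OG} settled the conjecture of Li and Wei in full; see also Mart\'{\i}nez and Ortega-Moreno~\cite{MO}.

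The main aim of this note is to prove the theorem of Genest and Ouimet without computing any moment. Their assumption and the existing proofs are reviewed in Section~\ref{sec:2}, and the complete argument is given in Section~\ref{sec:3}. Section~\ref{sec:4}, on which Section~\ref{sec:3} does not depend, contains a short proof of the general theorem of Ouimet and Greaves. It rests on one lemma, proved in the Appendix. Both arguments are compared with their predecessors in Section~\ref{sec:5}.

\section{Background}\label{sec:2}

A signature matrix is a diagonal matrix with diagonal entries in $\{-1, 1\}$. The two conditions below are numbered as in~\cite{GO}; the first implies the second.

\begin{description}
\item[(III)] For some signature matrix $D$ and some $d \times d$ matrix $C$ with nonnegative entries, $D\bm X$ is distributed as $C\bm Z$, where $\bm Z = (Z_1, \ldots, Z_d)$ is a standard Gaussian vector.
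\item[(IV)] For some signature matrix $D$, all entries of the covariance matrix of $D\bm X$ are nonnegative.
\end{description}

The proof of \eqref{eq:1} in~\cite{GO} uses Condition~(III). It expands both sides by the multinomial formula and compares the coefficients through the log-convexity of a ratio of gamma functions. That property requires in turn an integral representation of the trigamma function and an auxiliary inequality.

The shortest earlier proof appears to be the one in \cite[Remark~2.3]{ERR}; see also \cite[Lemma~2.3]{RS}. It uses Condition~(IV) and the Isserlis--Wick formula, which expresses a Gaussian product moment as a sum over pairings. Once this formula has been established, it remains to discard the pairings that link different groups of components.

Neither tool is needed below. They are replaced by Jensen's inequality for the concave map $x \mapsto x^{a/b}$: if $U$ is a nonnegative random variable with finite moments, $b > 0$ and $a \in [0, b]$, then
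\begin{equation}\label{eq:2}
\E(U^a) \leq \{\E(U^b)\}^{a/b}.
\end{equation}
The inequality is strict when $0 < a < b$ and $U$ is not almost surely constant.

\section{A short proof of the GPI under Condition (III)}\label{sec:3}

The following statement is the main result of~\cite{GO}. The matrix $C$ may be singular.

\begin{proposition}\label{prop:1}
If the centered Gaussian random vector $\bm X$ satisfies Condition~{\rm (III)}, then inequality~\eqref{eq:1} holds for all $n_1, \ldots, n_d \in \mathbb N_0$.
\end{proposition}

\begin{proof}
As the exponents are even, one may take $\bm X = C\bm Z$. Each $X_i^{2n_i}$ is then a polynomial in $\bm Z$ with nonnegative coefficients, so it is enough to show that all such polynomials $P_1, \ldots, P_d$ satisfy
\begin{equation}\label{eq:3}
\E\left\{\prod_{i=1}^d P_i(\bm Z)\right\} \geq \prod_{i=1}^d \E\{P_i(\bm Z)\}.
\end{equation}
Both sides are linear in each $P_i$, so one may assume that every $P_i$ is a monomial. By independence, both sides then factor over $Z_1, \ldots, Z_d$. It thus suffices to check that, for a single component $Z$ of $\bm Z$ and integers $k_1, \ldots, k_d \in \mathbb N_0$ with sum $k > 0$,
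\begin{equation}\label{eq:4}
\E(Z^k) \geq \prod_{i=1}^d \E(Z^{k_i}) \geq 0.
\end{equation}
The odd moments of $Z$ vanish by symmetry and its even moments are nonnegative, which gives \eqref{eq:4} if some $k_i$ is odd. Otherwise, \eqref{eq:2} with $U = |Z|$ gives $0 \leq \E(Z^{k_i}) \leq \{\E(Z^k)\}^{k_i/k}$ for every $i$, and the product of these inequalities is \eqref{eq:4}.
\end{proof}

The proof uses only the fact that $Z_1, \ldots, Z_d$ are independent and symmetric about zero, with finite moments. Hence \eqref{eq:1} holds for $\bm X = C\bm Z$ whenever $\bm Z$ has these properties and $C$ has nonnegative entries.

\section{Removing Condition (III)}\label{sec:4}

The next result is Theorem~1 of Ouimet and Greaves~\cite{OG}. The substitution $t_j = u_j/X_j$, the comparison of two quadratic forms by convexity, and the recovery of moments by integration in $u_1, \ldots, u_d$ are their ideas. Their change of variables and determinant identities are replaced by Lemma~\ref{lem:A}.

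\begin{proposition}\label{prop:2}
For every centered Gaussian random vector $\bm X$ and all reals $a_1, \ldots, a_d \in (0, \infty)$,
\begin{equation}\label{eq:5}
\E\left(\prod_{j=1}^d |X_j|^{a_j}\right) \geq \prod_{j=1}^d \E\big(|X_j|^{a_j}\big).
\end{equation}
If all variances are positive, equality holds exactly when $X_1, \ldots, X_d$ are independent.
\end{proposition}

\begin{proof}
Both sides vanish if some variance is zero. By scaling, one may thus assume that the covariance matrix $R = (r_{jk})$ has unit diagonal. If $|r_{jk}| = 1$ for some $j \neq k$, then $|X_j| = |X_k|$ almost surely. Deleting $X_k$ and replacing $a_j$ by $a_j + a_k$ then preserves the left-hand side of \eqref{eq:5} and, by \eqref{eq:2}, strictly increases the right-hand side. One may therefore also assume that $|r_{jk}| < 1$ whenever $j \neq k$.

For $\bm t \in \mathbb R^d$, set $q(\bm t) = \sum_{j<k} r_{jk} t_j t_k = (\bm t^\top R \bm t - \|\bm t\|^2)/2$. Because $e^q \geq 1 + q$, one has
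\[
\Delta(\bm t) = e^{-\|\bm t\|^2/2} - \{1 + q(\bm t)\}\, e^{-\bm t^\top R \bm t/2} \geq 0,
\]
with equality only if $q(\bm t) = 0$. This inequality will be evaluated at $\bm t = (u_1/X_1, \ldots, u_d/X_d)$ and integrated over $\bm u \in (0, \infty)^d$ with respect to the measure
\[
\mu_\varepsilon(d\bm u) = \prod_{j=1}^d \frac{u_j^{a_j - 1} e^{-\varepsilon u_j}}{\Gamma(a_j)}\, du_j.
\]

Fix $\varepsilon \in (0, 1)$, let $\bm Y$ be an independent copy of $\bm X$, and put
\begin{equation}\label{eq:6}
A = \sum_{j=1}^d a_j, \qquad V_j = \varepsilon X_j - \ii Y_j, \qquad F = \prod_{j=1}^d (X_j/V_j)^{a_j},
\end{equation}
where $\ii^2 = -1$ and powers take their principal values. Recall that $\int_0^\infty u^{a-1} e^{-su}\, du = \Gamma(a) s^{-a}$ when $a > 0$ and $\operatorname{Re} s > 0$. Taking $s = V_j/X_j$ in the $j$th coordinate, one finds
\[
\int e^{\ii \bm t^\top \bm Y} d\mu_\varepsilon = F,
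\qquad
\int t_j t_k\, e^{\ii \bm t^\top \bm Y} d\mu_\varepsilon = \frac{a_j a_k F}{V_j V_k} \quad (j \neq k).
\]
Now $e^{-\bm t^\top R \bm t/2} = \E(e^{\ii \bm t^\top \bm Y} \mid \bm X)$, and $1 + q(\bm t)$ is $\mu_\varepsilon$-integrable for almost every fixed value of $\bm X$. Fubini's theorem therefore yields
\[
\int \{1 + q(\bm t)\}\, e^{-\bm t^\top R \bm t/2}\, d\mu_\varepsilon
= \E\bigg(F + \sum_{j<k} r_{jk} \frac{a_j a_k F}{V_j V_k} \,\bigg|\, \bm X\bigg).
\]
By Lemma~\ref{lem:A}, this random variable is integrable with mean $(1 + \varepsilon)^{-A}$. Consequently,
\[
\E \int e^{-\|\bm t\|^2/2}\, d\mu_\varepsilon = (1 + \varepsilon)^{-A} + \E \int \Delta(\bm t)\, d\mu_\varepsilon.
\]
Let $\varepsilon \downarrow 0$, using monotone convergence on both sides, and then substitute $u_j = |X_j| v_j$ on the left. With $\kappa_j = \int_0^\infty v^{a_j - 1} e^{-v^2/2}\, dv / \Gamma(a_j)$, the result is
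\begin{equation}\label{eq:7}
\kappa_1 \cdots \kappa_d\, \E\left(\prod_{j=1}^d |X_j|^{a_j}\right) = 1 + \E \int \Delta(\bm t)\, d\mu_0.
\end{equation}

In dimension one, $\Delta$ vanishes identically, so \eqref{eq:7} applied to $X_j$ alone gives $\kappa_j = 1/\E(|X_j|^{a_j})$. As $\Delta \geq 0$, inequality~\eqref{eq:5} follows. Equality clearly holds for independent components. For dependent components, $q$ is a nonzero polynomial, so $\Delta(\bm t) > 0$ for almost every $\bm u$ and the inequality is strict.
\end{proof}

\section{Discussion}\label{sec:5}

The proof of Proposition~\ref{prop:1} shares with~\cite{GO} the idea of a term-by-term comparison in $\bm Z$. The simplification comes from leaving the moments unevaluated: once written with factorials, the even case of \eqref{eq:4} gives inequality~(7) of that paper, which is the step proved there with gamma functions. No novelty is claimed for \eqref{eq:3} itself, which is the non-interacting case of the second Griffiths inequality of statistical mechanics; see Ginibre~\cite{G}.

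The pairing argument of \cite{ERR,RS} covers the weaker Condition~(IV), but it depends on an exact formula for multivariate Gaussian moments. Some Gaussian input is unavoidable under that condition. For example, if $Z_1$ and $Z_2$ are independent and uniform on $\{-1, 1\}$, then $X_1 = Z_1 + Z_2$ and $X_2 = Z_1 - Z_2$ are uncorrelated, and yet $\E(X_1^2 X_2^2) = 0 < 4 = \E(X_1^2)\,\E(X_2^2)$. Section~\ref{sec:3} shows that under Condition~(III), symmetry and independence suffice.

As for Proposition~\ref{prop:2}, the proof in~\cite{OG} inverts a nonlinear map on each of the $2^d$ orthants and evaluates sums weighted by its Jacobians by means of a $2^d \times 2^d$ orthogonal matrix. The proof in~\cite{MO} obtains these sums by interpolation, using a theorem of Orlik and Terao. Here these steps give way to one average over a circle.

Averaging over a common phase is the device by which Pillai and Meng~\cite{PM}, building on Pitman and Williams~\cite{PW}, showed that every convex combination of the ratios $Y_j/X_j$ is standard Cauchy. The first identity of Lemma~\ref{lem:A} is an integrated form of their theorem, and the second is an integrated form of the off-diagonal cancellation in \cite[Eq.~(7)]{OG}. What appears to be new is that the same rotation yields both identities, and hence the GPI.

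\appendix
\section*{Appendix: Technical lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}

The lemma below is needed only for Proposition~\ref{prop:2}. Its proof uses the mean value property: a function that is continuous on the closed unit disk and holomorphic inside has, as its average over the unit circle, its value at the origin.

\begin{lemma}\label{lem:A}
Let $\bm X$ and $\bm Y$ be independent $\mathcal N_d(\bm 0, R)$ vectors, where $r_{jj} = 1$ and $|r_{jk}| < 1$ for $j \neq k$. Given $\varepsilon \in (0, 1)$ and $a_1, \ldots, a_d \in (0, \infty)$, define $A$, $V_j$ and $F$ by \eqref{eq:6}. Then the following expectations exist, and
\[
\E(F) = (1 + \varepsilon)^{-A}, \qquad \E\left(\frac{F}{V_j V_k}\right) = 0 \quad (j \neq k).
\]
\end{lemma}

\begin{proof}
Set $\bm W = \bm X + \ii \bm Y$, $\omega_j = W_j/\overline{W}_j$ and $g(z) = \varepsilon(1 + z) + 1 - z$. Then $|\omega_j| = 1$ and
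\[
2X_j = \overline{W}_j (1 + \omega_j), \qquad 2V_j = \overline{W}_j\, g(\omega_j).
\]
For $|z| \leq 1$, one has $|g(z)| \geq 2\varepsilon$ and
\[
\operatorname{Re} \frac{1 + z}{g(z)} = \frac{\varepsilon |1 + z|^2 + 1 - |z|^2}{|g(z)|^2} \geq 0,
\]
with strict inequality when $|z| < 1$. Hence the random functions
\[
f(z) = \prod_{\ell=1}^d \left\{\frac{1 + z\omega_\ell}{g(z\omega_\ell)}\right\}^{a_\ell},
\qquad
h(z) = \frac{4 z f(z)}{\overline{W}_j \overline{W}_k\, g(z\omega_j)\, g(z\omega_k)}
\]
are almost surely continuous on the closed unit disk and holomorphic inside. They satisfy $f(1) = F$ and $h(1) = F/(V_j V_k)$, as well as $|f| \leq \varepsilon^{-A}$ and $|h| \leq \varepsilon^{-A-2}/|W_j W_k|$. The last bound is integrable. Indeed, as $|r_{jk}| < 1$, the pair $(W_j, W_k)$ has a density on $\mathbb C^2$ bounded by a multiple of $e^{-(|w|^2 + |w'|^2)/4}$, and $e^{-|w|^2/4}/|w|$ is integrable over the plane.

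For any real $\theta$, a comparison of the covariances of the real and imaginary parts shows that $e^{\ii\theta}\bm W$ has the same law as $\bm W$. This rotation multiplies each $\omega_\ell$, and also $1/(\overline{W}_j \overline{W}_k)$, by $z = e^{2\ii\theta}$. It thus turns $f(1)$ into $f(z)$ and $h(1)$ into $h(z)$, so that $\E\{f(z)\}$ and $\E\{h(z)\}$ are constant on the unit circle. Averaging over the circle and applying Fubini's theorem, one concludes that
\[
\E\{f(1)\} = \E\{f(0)\} = (1 + \varepsilon)^{-A}, \qquad \E\{h(1)\} = \E\{h(0)\} = 0. \qedhere
\]
\end{proof}

\end{document}
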